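# Eliminating Negative Transfer Relative to the Full-Sample Lasso for Arbitrary Sub-Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees against negative transfer in high-dimensional regression usually match only the rate of the target-only Lasso, or compare with a Lasso fitted to part of the target sample. We show that negative transfer can be excluded outright. We construct a polynomial-time estimator whose test error is, with probability $1-\delta$, no larger than that of the Lasso fitted to the whole target sample, with no constant factor and no additive remainder. This holds for arbitrary sources and every sub-Gaussian target distribution. It needs no linear model, sparse truth or eigenvalue condition. If the response has a bounded conditional density and the fits pass an observable check on size and training error, the same estimator also matches the best member of a library of transfer methods. The leading constant is one, and the additional root excess risk is $n^{-1/2}$ times a polylogarithmic factor. The proof rests on an exponential inequality showing that leave-one-out cross-validation estimates the difference between the risks of two sparse fits very accurately. A lower bound shows that the price of exact safety must grow with the dimension, even for a single perfect source.

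## 1 Introduction

An analyst with a small target study and several external models can always ignore the external models and run the Lasso. Transfer is negative when borrowing gives a worse predictor than this default. The analyst therefore wants a procedure that does not lose to the Lasso on the data at hand and that collects the available gain when the sources are good. The difficulty is that the default has used every target observation, so none is left to validate it.

High-dimensional transfer methods offer weaker assurances. The analyses of Bastani (2021), Li et al. (2022), Tian and Feng (2023) and Lai et al. (2026) compare convergence rates. Holdout safeguards, as in Li et al. (2022) and Lin and Li (2026), compare with a target-only fit trained on fewer observations and allow an additive error. Pal and Gu (2026) combine source-level weights with coordinate-level sparsity in ProjectionTL, and they avoid splitting the target sample because of its cost. They prove a target-only rate for arbitrary sources, and a faster rate when a source mixture predicts well. These two results require different prior precisions, and the second is tuned using the unknown source discrepancy. Their work raises the question of whether one unsplit, data-driven procedure can be both safe and beneficial.

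Exact comparisons are known in Gaussian models. Stein-type estimators dominate a normally distributed target estimator in expected loss (Green and Strawderman, 1991; Wang and Lin, 2026). Trippe et al. (2023) introduced the criterion adopted here, that of not losing to a default on the observed dataset. Their bounds concern affine and nearly affine estimators. For the Lasso, Bellec and Zhang (2021) bound the variance of Stein's risk estimate under Gaussian noise. Miolane and Montanari (2021) and Bellec (2023) estimate its risk under Gaussian design, with accuracy at best $n^{-1/2}$. This is too coarse when the whole excess risk is of order $s\log p/n$ for a small sparsity $s$. Chetverikov et al. (2021) obtain rates for the cross-validated Lasso up to logarithmic factors. The strongest distribution-free bounds require uniform stability (Feldman and Vondrák, 2019; Bousquet et al., 2020), which the Lasso lacks (Xu et al., 2012).

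We propose guarded leave-one-out aggregation. The first stage fits a library of estimators that borrow at the source and coordinate levels, each on the full target sample. The second stage combines them using their leave-one-out errors. Every member except the baseline is charged a guard that covers the uncertainty of its comparisons.

There are four contributions. First, we prove exact safety in test error for all sub-Gaussian distributions, including misspecified models and discrete responses. Second, we prove an exponential bound for leave-one-out comparisons that depends on the observed model sizes and needs no eigenvalue condition. Third, we show that safety costs only a polylogarithmic multiple of $1/n$, which gives a single data-driven answer to the question above. Fourth, we show that a price of nearly $\log p\,\log(1/\delta)/n$ is unavoidable.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplement that follows.

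## 2 Methodology

### 2.1 Problem Setup and Notation

The target rows $z_i=(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, are independent copies of $z=(x,y)$, and $X$ is the design matrix. The sources supply coefficient vectors $W=[\widehat\omega_1,\dots,\widehat\omega_K]\in\mathbb R^{p\times K}$. They are independent of the target sample and are treated as fixed. They are otherwise arbitrary, so a source with missing modalities may simply be padded with zeros.

Write $\Sigma=\mathbb E xx^{\mathrm T}$ and $\|b\|_\Sigma^2=b^{\mathrm T}\Sigma b$. The test error and the excess risk are
$$
R(b)=\mathbb E(y-x^{\mathrm T}b)^2,\qquad \mathcal E(b)=R(b)-R(\beta^0)=\|b-\beta^0\|_\Sigma^2,
$$
where $\beta^0$ minimizes $R$. For an estimator, $R(\widehat\beta)$ is the random test error of the fitted vector.

Fix $m\le n$ and call $V=\{1,\dots,m\}$ the validation rows. These rows are not withheld from the baseline. The default is $m=n$.

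### 2.2 A Library of Fits (Source-Level and Coordinate-Level Borrowing)

The library has $M$ members $\widehat\beta_1,\dots,\widehat\beta_M$ of two kinds.

A *hierarchical fit* is $\widehat\beta_k=W\widehat\eta+\widehat u$, where $(\widehat\eta,\widehat u)$ minimizes
$$
\frac12\sum_{i=1}^n\{y_i-x_i^{\mathrm T}(W\eta+u)\}^2+\sum_{l=1}^K\lambda'_{kl}|\eta_l|+\sum_{j=1}^p\lambda_{kj}|u_j|. \tag{1}
$$
The weights lie in $[0,\infty]$ and may depend on the sources but not on the target. An infinite weight removes its variable. Special cases are the target-only Lasso, least squares on the sources, and a source mixture with a sparse correction.

Problem (1) is a weighted Lasso with design $XD$, where $D=[W,I_p]$. Ties are broken by a fixed measurable rule that returns a solution whose active columns of $XD$ are linearly independent. Such a solution always exists: along a null direction of the active columns the objective is constant until some coefficient reaches zero.

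An *external fit* is any vector computed from the sources and the rows $m+1,\dots,n$. Taking $m<n$ thus admits any transfer method, including ProjectionTL, as a black box.

The *baseline* $\widehat\beta_{k_0}$ is a member of the library. The index $k_0$ may be chosen by any rule that uses all the data. The main example is the target-only Lasso with its penalty chosen from a fixed grid by cross-validation.

### 2.3 Guarded Leave-One-Out Aggregation

For $i\in V$, let $\widehat\beta_k^{-i}$ solve (1) with row $i$ deleted and the same weights. Let $s_k$ be one plus the largest number of active columns among the full fit and these $m$ refits. For an external fit, put $\widehat\beta_k^{-i}=\widehat\beta_k$ and $s_k=1$. Define
$$
\mathrm{CV}_k=\frac1m\sum_{i\in V}(y_i-x_i^{\mathrm T}\widehat\beta_k^{-i})^2,\qquad
\widehat\Delta_{jk}=\frac1m\|X_V(\widehat\beta_j-\widehat\beta_k)\|^2 .
$$

The user supplies a level $\delta\in(0,1/2]$ and a scale $v>0$, ideally a few times the noise variance. Put
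$$
L=\log\{n(p+K+M)/\delta\}.
$$
Member $k$ is *eligible* if
$$
s_k\le \frac{m}{C_0L}\qquad\text{and}\qquad \frac1m\|y_V-X_V\widehat\beta_k\|^2\le v. \tag{2}
$$
Both conditions are observable. The constants $C_0$ here and $C_1$ below are fixed in Theorem 1.

If the baseline is not eligible, return $\widetilde\beta=\widehat\beta_{k_0}$. Otherwise define the guards
$$
e_k=\frac{C_1vL^3\sqrt{s_k}}{m},\qquad \pi_{k_0}=0,\qquad
\pi_k=e_k+\Big(e_{k_0}-\tfrac14\widehat\Delta_{kk_0}\Big)_+\quad(k\ne k_0). \tag{3}
$$
Return $\widetilde\beta=\sum_k\widehat\theta_k\widehat\beta_k$, where $\widehat\theta$ minimizes
$$
\sum_k\theta_k(\mathrm{CV}_k+\pi_k)-\frac16\sum_{j,k}\theta_j\theta_k\widehat\Delta_{jk} \tag{4}
$$
over probability vectors on the eligible members. The objective is convex on this simplex. The whole procedure needs at most $M(m+1)$ weighted Lasso fits and one quadratic program.

Criterion (4) is a form of $Q$-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014), with leave-one-out errors in place of holdout errors. The idea of favoring one designated competitor appears in online learning (Even-Dar et al., 2008). In (3), the baseline's uncertainty is charged to its competitors, and this charge vanishes for competitors that are far from it.

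## 3 Theoretical Results

### 3.1 Exact Safety and Beneficial Transfer

Safety needs a single condition on the target distribution.

**Assumption 1 (Sub-Gaussian rows).** There is a constant $\kappa\ge1$ such that every $a\in\mathbb R^{p+1}$ with $\mathbb E(a^{\mathrm T}z)^2=1$ satisfies $\mathbb E\exp\{(a^{\mathrm T}z)^2/\kappa^2\}\le2$.

The matrix $\Sigma$ may be singular or arbitrarily ill-conditioned. The vector $\beta^0$ may be dense, the regression function nonlinear, and the noise heteroscedastic or discrete.

**Theorem 1 (Exact safety).** *Suppose Assumption 1 holds. There are constants $C_0,C_1$, depending only on $\kappa$, such that for every library and every $v>0$, with probability at least $1-\delta$,*
$$
R(\widetilde\beta)\le R(\widehat\beta_{k_0}). \tag{5}
$$
*On the same event, if the baseline is eligible, then*
$$
R(\widetilde\beta)\le R(\widehat\beta_k)+2\pi_k\qquad\text{for every eligible }k. \tag{6}
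$$

Inequality (5) compares realized test errors, and its right side belongs to the estimator that the analyst would otherwise have used. The remainder in (6) can be computed from the data. It grows at most like the square root of the model sizes, whereas the usual Lasso rate is linear in the model size.

Theorem 1 follows from the next result.

**Theorem 2 (Accuracy of leave-one-out comparisons).** *Under Assumption 1, with probability at least $1-\delta$, all eligible $j,k$ satisfy*
$$
\Big|(\mathrm{CV}_j-\mathrm{CV}_k)-\{R(\widehat\beta_j)-R(\widehat\beta_k)\}\Big|
\le\frac1{16}\|\widehat\beta_j-\widehat\beta_k\|_\Sigma^2+e_j+e_k .
$$

Each $\mathrm{CV}_k$ typically errs by order $m^{-1/2}$, but this error largely cancels in differences. The first term on the right is harmless, because averaging two predictors reduces the test error by a multiple of their squared distance.

We next remove the baseline's model size from the remainder.

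**Assumption 2 (Continuous response).** Given $x$, the response has a density bounded by $\kappa/\sqrt v$.

**Theorem 3 (Polylogarithmic price of safety).** *Suppose Assumption 1 holds and $m\ge\gamma n$ for some $\gamma>0$. There are constants $C,C_2$, depending only on $(\kappa,\gamma)$, for which the following holds with probability at least $1-\delta$. The conclusions of Theorem 1 hold, and if the baseline is eligible, then every eligible $k$ satisfies these bounds.*

*(a) Under Assumption 2,*
$$
\pi_k\le\frac{Cv\,(L^7+L^{7/2}\sqrt{s_k})}{n}
\qquad\text{and}\qquad
\|\widetilde\beta-\beta^0\|_\Sigma\le\|\widehat\beta_k-\beta^0\|_\Sigma+CL^4\sqrt{\frac vn}.
$$

*(b) Without Assumption 2, if the baseline is a target-only Lasso with common weight $\lambda\ge C_2\sqrt{\|\Sigma\|_{\mathrm{op}}\,vnL}$, then*
$$
\pi_k\le e_k+CL^{5/2}\sqrt{\frac{v\,\mathcal E(\widehat\beta_k)}{n}}+\frac{CvL^5}{n}.
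$$

By part (a), any eligible black-box transfer method can be made exactly safe at an additive cost $CvL^7/n$ in test error. Hierarchical fits are matched with leading constant one and without splitting the sample. Part (b) covers discrete responses under the usual theoretical tuning.

The following corollary treats the notion of transferability used by Pal and Gu (2026), in which a source mixture predicts well although its coefficient error may be dense.

**Corollary 1 (Safe and beneficial transfer by one procedure).** *Suppose Assumptions 1 and 2 hold, $m=n$, and the library contains least squares on the columns of $XW$. Let $\rho=\min_\eta\|W\eta-\beta^0\|_\Sigma^2$. Suppose that $R(\beta^0)+\rho\le v/2$ and $K+1\le n/(C_0L)$. Then, with probability at least $1-\delta$, (5) holds, and if the baseline is eligible,*
$$
\mathcal E(\widetilde\beta)\le\min\Big\{\mathcal E(\widehat\beta_{k_0}),\ \rho+\frac{Cv(K+L^7)}{n}\Big\}.
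$$
*In the setting of Theorem 3(b), the same holds without Assumption 2, with $2\rho$ in place of $\rho$ in the bound.*

For an $s_0$-sparse target, the beneficial-transfer bound of Pal and Gu on the squared coefficient error contains the term $s_0\rho_n^\star$, where $\rho_n^\star$ is an in-sample discrepancy of a source mixture. Their tuning depends on $\rho_n^\star$. Corollary 1 has no factor $s_0$, does not use $\rho$ for tuning, and holds together with exact safety. It bounds the coefficient error too when $\lambda_{\min}(\Sigma)$ is bounded below.

In the standard sparse model with bounded sparse eigenvalues, the theoretically tuned Lasso has $O(s_0)$ active variables (Belloni and Chernozhukov, 2013). The size condition in (2) then amounts to the familiar requirement $s_0L\lesssim n$.

### 3.2 The Unavoidable Price of Safety

With a fresh validation sample of size $n$, comparing two fixed predictors costs order $\log(1/\delta)/n$. That price is not attainable once the baseline has used all the data.

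**Theorem 4 (Lower bound).** *There are universal constants $c,C>0$ with the following property. Let $q=\min(p,\lfloor n^{1/4}\rfloor)\ge C$ and $C\le\log(1/\delta)\le\sqrt q$. Let $x\sim N(0,\operatorname{diag}(I_q,0))$ and $y=x^{\mathrm T}\beta^0+\xi$, with independent $\xi\sim N(0,1)$. Let the only source be $w=0$. There is a Lasso $\widehat\beta$ with a deterministic penalty such that every estimator $\bar\beta$, possibly randomized, with*
$$
\sup_{\beta^0}\mathbb P_{\beta^0}\{R(\bar\beta)>R(\widehat\beta)\}\le\delta
$$
*satisfies, when $\beta^0=w$,*
$$
\mathbb P\Big\{R(\bar\beta)-R(w)\ge \frac{c\,\log q\,\log(1/\delta)}{n(\log\log q)^2}\Big\}\ge\frac12 .
$$

The estimator may know $\Sigma$ and the noise variance. Suppose $p$ and $1/\delta$ are fixed positive powers of $n$, and take $v=2$. At $\beta^0=w$, both $w$ and the Lasso in this example are eligible with probability tending to one. Theorems 3 and 4 then place the price of exact safety against a fixed source between $L^{2-o(1)}/n$ and $L^7/n$.

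## 4 Discussion

Negative transfer relative to the full-sample Lasso can be excluded with high probability, at a polylogarithmic cost to the transfer method. Two facts make this possible. Leave-one-out comparisons are accurate up to the square root of the model size. A large active set also forces the Lasso away from any given sparse predictor, and averaging then gains enough to absorb the comparison error.

The results have several limits. The logarithmic exponents in the upper and lower bounds do not match. The procedure needs an upper bound on $\kappa$, its constants have not been optimized, and no numerical study is reported. A baseline that fails (2) is returned unchanged, which is safe but gains nothing. For discrete responses with arbitrary tuning, only the square-root remainder of Theorem 1 is proved. Finally, the guarantees concern prediction, and they do not address variable selection or credible sets.

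## Supplement A: An Exponential Inequality on the Hypercube

Let $h(\varepsilon,\varepsilon')$ denote Hamming distance. The next lemma takes the place of the uniform-stability bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020). It needs stability only between points of an arbitrary subset. Its proof is a discrete analogue of the change of variables for monotone shifts of Gaussian measure (Üstünel and Zakai, 2000).

**Lemma A.** *Let $\varepsilon$ be uniform on $\{\pm1\}^m$, let $\mathcal G\subseteq\{\pm1\}^m$, and let $f_1,\dots,f_m:\mathcal G\to\mathbb R$ satisfy*
$$
|f_i(\varepsilon)-f_i(\varepsilon')|\le \alpha\,h(\varepsilon,\varepsilon')\qquad(\varepsilon,\varepsilon'\in\mathcal G).
$$
*If $|\tau|m\alpha\le1/17$ and $|\tau f_i|\le1/2$ on $\mathcal G$ for all $i$, then*
$$
\mathbb E\Big[1_{\mathcal G}(\varepsilon)\exp\Big\{\tau\sum_i\varepsilon_if_i(\varepsilon)-\tau^2\sum_if_i(\varepsilon)^2\Big\}\Big]\le2 .
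$$

*Proof.* Let $U_1,\dots,U_m$ be independent and uniform on $[-1,1]$. Call a given $\varepsilon\in\mathcal G$ *fixed* if all the margins $N_i(\varepsilon)=\varepsilon_i\{U_i+\tau f_i(\varepsilon)\}$ are positive. Then
$$
\mathbb P(\varepsilon\text{ is fixed})=2^{-m}\prod_i\{1+\tau\varepsilon_if_i(\varepsilon)\}.
$$
Given this event, the margins $N_i(\varepsilon)$ are independent and positive, with densities at most $2$.

Suppose that another $\varepsilon'\in\mathcal G$ is also fixed and differs from $\varepsilon$ in $h$ coordinates. In each of these coordinates,
$$
N_i(\varepsilon)\le N_i(\varepsilon)+N_i(\varepsilon')=\tau\varepsilon_i\{f_i(\varepsilon)-f_i(\varepsilon')\}\le|\tau|\alpha h.
$$
The conditional probability that such an $\varepsilon'$ exists is therefore at most
$$
\sum_{h\ge1}\binom mh(2|\tau|\alpha h)^h\le\sum_{h\ge1}(2e\,m|\tau|\alpha)^h\le\frac12 .
$$
The events "$\varepsilon$ is the only fixed point in $\mathcal G$" are disjoint. Hence $\sum_{\varepsilon\in\mathcal G}\mathbb P(\varepsilon\text{ is fixed})\le2$. Finish with $1+t\ge e^{t-t^2}$ for $|t|\le1/2$. ∎

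## Supplement B: Proofs of Theorems 1 and 2

### B.1 Conventions

Multiplying the rows by $v^{-1/2}$ and the weights by $1/v$, we may take $v=1$. Put $\bar s=\lfloor m/(C_0L)\rfloor$. We may assume $\bar s\ge1$, since otherwise no member is eligible. Constants $C,c$ depend only on $\kappa$, and not on $C_0$. The constant $C_0$ is then taken large, so that $\bar sL/m$ is as small as needed.

An event is *likely* if it has probability at least $1-\delta/20$. Supplements B and C together use fewer than twenty likely events.

We use two standard consequences of Assumption 1 (Vershynin, 2012, Theorem 5.39 and Proposition 5.16). For $N$ independent rows, each holds with probability at least $1-2e^{-t}$.

* **(F1)** If $d+t\le N$, then all linear forms $a$ in a fixed $d$-dimensional space satisfy $|N^{-1}\sum_ia(z_i)^2-\mathbb Ea^2|\le C\sqrt{(d+t)/N}\;\mathbb Ea^2$.
* **(F2)** If $t\le N$ and fixed linear forms $a_i,a_i'$ satisfy $\mathbb Ea_i^2\,\mathbb Ea_i'^2\le B^2$, then $|\sum_i\{a_i(z_i)a_i'(z_i)-\mathbb Ea_ia_i'\}|\le CB\sqrt{Nt}$.

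Condition on the rows outside $V$. The *atoms* are the columns of $D$, the external fits, and $\beta^0$. They are now fixed, and there are at most $e^L$ of them. A vector is *$s$-sparse* if it lies in the span of $s$ atoms. Write $r_z(b)=y-x^{\mathrm T}b$, $R_k=R(\widehat\beta_k)$ and $\Delta_{jk}=\|\widehat\beta_j-\widehat\beta_k\|_\Sigma^2$.

### B.2 Proof of Theorem 2

**Step 1: a paired sample.** We use the paired-sample construction of Steinke and Zakynthinou (2020). Draw $2m$ independent rows $z_{i,+},z_{i,-}$, $i\in V$, and independent uniform signs $\varepsilon$. The observed row is $z_i=z_{i,\varepsilon_i}$, and its ghost is $z_i'=z_{i,-\varepsilon_i}$.

Every sign vector $\varepsilon'$ determines a dataset and hence refits $\widehat\beta_k^{-i}(\varepsilon')$. None of these refits depends on the $i$th pair. We omit the argument when it equals $\varepsilon$. The following events are likely.

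* **(E1)** For every $s\ge1$, every $s$-sparse $b$ and every subset $I$ of the $2m$ rows,
$$\sum_{z\in I}(x^{\mathrm T}b)^2\le C(|I|+s)L\,\|b\|_\Sigma^2 .$$
* **(E2)** Every form $a(z)=ty-x^{\mathrm T}b$, with $t\in\mathbb R$ and $b$ being $2\bar s$-sparse, satisfies
$$\tfrac34\mathbb Ea^2\le \frac1m\sum_{i\in V}a(z_i)^2\le\tfrac54\mathbb Ea^2 .$$
* **(E3)** For every $i\in V$, both rows $z$ of the $i$th pair, and all $j,k$,
$$
r_z(\widehat\beta_k^{-i})^2\le CL\,R(\widehat\beta_k^{-i}),\qquad
\{x^{\mathrm T}(\widehat\beta_j^{-i}-\widehat\beta_k^{-i})\}^2\le CL\,\|\widehat\beta_j^{-i}-\widehat\beta_k^{-i}\|_\Sigma^2 .
$$
Moreover, for every $\varepsilon'$, the vector $d=\widehat\beta_k^{-i}(\varepsilon')-\widehat\beta_k^{-i}(\varepsilon)$ satisfies
$$
(x^{\mathrm T}d)^2\le CL\,h(\varepsilon,\varepsilon')\,\|d\|_\Sigma^2 .
$$

For (E1), fix $I$ and $b$ with $\|b\|_\Sigma=1$. By Assumption 1, the sum exceeds $\kappa^2(|I|+t)$ with probability at most $e^{-t}$. Take a union bound over at most $(2m)^{|I|}$ subsets, $e^{sL}$ spans, and a $1/2$-net of size $5^s$ in the unit sphere of each span. Directions with $\|b\|_\Sigma=0$ contribute nothing, almost surely.

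For (E2), apply (F1) with $t=4\bar sL$ to each of at most $e^{2\bar sL}$ spaces.

For (E3), condition on $\varepsilon$ and on all pairs but the $i$th. Each inequality then concerns a fixed linear form. It fails with probability at most $2e^{-CL/\kappa^2}$, or $2e^{-CLh/\kappa^2}$ in the last case. There are at most $m^h$ vectors $\varepsilon'$ at distance $h$, so a union bound suffices.

Event (E1) depends only on the $2m$ rows. Fix rows that satisfy it, members $j,k$, and an integer $s\le\bar s$. Let $\mathcal G$ be the set of sign vectors for which (E2) and (E3) hold, $j$ and $k$ are eligible, and $\max(s_j,s_k)=s$.

**Step 2: changing rows.** Let $b,b'$ be fits of the same member on row sets $S,S'$, and put $d=b'-b$. Then
$$
\sum_{z\in S'}(x^{\mathrm T}d)^2\le\sum_{z\in S\triangle S'}|r_z(b)|\,|x^{\mathrm T}d|. \tag{7}
$$
For an external fit, $d=0$. For a hierarchical fit, the optimality conditions and monotonicity of the subdifferential of the penalty give
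$$
\sum_{z\in S'}r_z(b')\,x^{\mathrm T}d\ge\sum_{z\in S}r_z(b)\,x^{\mathrm T}d .
$$
Substituting $r_z(b')=r_z(b)-x^{\mathrm T}d$ yields (7).

**Step 3: deleting one row.** Let $\varepsilon\in\mathcal G$ and $l\in\{j,k\}$. Eligibility and (E2) give $R_l\le4/3$. Apply (7) with $b=\widehat\beta_l^{-i}$ and $b'=\widehat\beta_l$. Using (E2) on the left, and (E1) and (E3) on the right,
$$
\|d\|_\Sigma\le\frac{CL\sqrt s}{m}\sqrt{R(\widehat\beta_l^{-i})}\le\frac{CL\sqrt s}{m}\big(\sqrt{R_l}+\|d\|_\Sigma\big).
$$
The prefactor is at most $1/2$ when $C_0$ is large. Hence
$$
\|\widehat\beta_l-\widehat\beta_l^{-i}\|_\Sigma\le\frac{CL\sqrt s}{m},\qquad
R(\widehat\beta_l^{-i})\le6,\qquad
|R(\widehat\beta_l^{-i})-R_l|\le\frac{CL\sqrt s}{m}. \tag{8}
$$
Now let $z$ be any of the $2m$ rows, say from pair $t$. By (E3), (E1) and (8),
$$
|r_z(\widehat\beta_l^{-i})|\le|r_z(\widehat\beta_l^{-t})|+|x^{\mathrm T}(\widehat\beta_l^{-t}-\widehat\beta_l^{-i})|
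\le C\sqrt L+C\sqrt{sL}\,\frac{L\sqrt s}{m}\le C\sqrt L . \tag{9}
$$

**Step 4: stability on $\mathcal G$.** Take $\varepsilon,\varepsilon'\in\mathcal G$ at distance $h$. The vector $d=\widehat\beta_l^{-i}(\varepsilon')-\widehat\beta_l^{-i}(\varepsilon)$ is $2s$-sparse, and the two row sets have a symmetric difference of size at most $2h$.

By (E2) at $\varepsilon'$ and (E1) for the deleted row, the left side of (7) is at least
$$
(3m/4-CsL)\|d\|_\Sigma^2\ge m\|d\|_\Sigma^2/2 .
$$
By (9), the Cauchy–Schwarz inequality and (E1), the right side is at most $CL\sqrt{h(h+s)}\,\|d\|_\Sigma$. Thus
$$
\|d\|_\Sigma\le CL\sqrt{h(h+s)}/m .
$$
For a row $z$ of the $i$th pair, we bound $|x^{\mathrm T}d|$ by (E3) if $h\le s$ and by (E1) if $h>s$. Since $\min(h,s)(h+s)\le2hs$,
$$
|x^{\mathrm T}d|\le C\sqrt{L\min(h,s)}\,\|d\|_\Sigma\le\frac{CL^{3/2}\sqrt s}{m}\,h . \tag{10}
$$
This is where leaving out row $i$ matters. Using (E1) alone would give $s$ in place of $\sqrt s$.

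Define
$$
\psi_i(z)=r_z(\widehat\beta_j^{-i})^2-r_z(\widehat\beta_k^{-i})^2,\qquad f_i(\varepsilon)=\psi_i(z_{i,+})-\psi_i(z_{i,-}).
$$
By (9) and (10), the $f_i$ satisfy the Lipschitz condition of Lemma A on $\mathcal G$, with $\alpha=CL^2\sqrt s/m$. Put $B=\sqrt{\Delta_{jk}}+L\sqrt s/m$, and note that $B\le C$ on $\mathcal G$. Factoring $\psi_i$ as a difference of squares, (E3) and (8) give $|f_i|\le CLB$.

**Step 5: conclusion.** Apply Lemma A with $\tau=\pm c/(L^2\sqrt s)$, where $c$ is small. Use Markov's inequality and a union bound over $j,k,s$ and the sign of $\tau$. On a likely event, whenever (E1) holds and $\varepsilon\in\mathcal G$,
$$
\Big|\sum_{i\in V}\{\psi_i(z_i)-\psi_i(z_i')\}\Big|=\Big|\sum_{i\in V}\varepsilon_if_i\Big|
\le C|\tau|L^2mB^2+\frac{CL}{|\tau|}
\le\frac{m\Delta_{jk}}{32}+CL^3\sqrt s .
$$

Given the observed data, the ghosts are independent rows, and each $\psi_i$ is a fixed product of two linear forms. So (F2) and (8) give, on a further likely event,
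$$
\Big|\sum_{i\in V}\big[\psi_i(z_i')-\{R(\widehat\beta_j^{-i})-R(\widehat\beta_k^{-i})\}\big]\Big|
\le CB\sqrt{mL}\le\frac{m\Delta_{jk}}{32}+CL^3\sqrt s .
$$
By (8), replacing every $R(\widehat\beta_l^{-i})$ by $R_l$ changes this sum by at most $CL\sqrt s$. Finally, $\sum_i\psi_i(z_i)=m(\mathrm{CV}_j-\mathrm{CV}_k)$. Adding the three bounds proves Theorem 2 for large $C_1$. ∎

### B.3 Proof of Theorem 1

If the baseline is not eligible, (5) is an equality. Otherwise work on the events of B.2. By (E2), $\frac34\Delta_{jk}\le\widehat\Delta_{jk}\le\frac54\Delta_{jk}$ for eligible $j,k$. We claim that all eligible $j,k$ satisfy
$$
R_j-R_k\le\mathrm{CV}_j-\mathrm{CV}_k+\tfrac13\widehat\Delta_{jk}+\pi_j+\pi_k . \tag{11}
$$
This is trivial if $j=k$. If $j\ne k$, definition (3) gives $e_j+e_k\le\frac14\widehat\Delta_{jk}+\pi_j+\pi_k$. Also $\frac1{16}\Delta_{jk}\le\frac1{12}\widehat\Delta_{jk}$, so Theorem 2 gives (11).

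Put $T=\sum_{j,l}\widehat\theta_j\widehat\theta_l\Delta_{jl}$, and define $\widehat T$ in the same way from $\widehat\Delta$. The derivative of (4) at $\widehat\theta$ toward the $k$th vertex is nonnegative, which reads
$$
\sum_j\widehat\theta_j\big(\mathrm{CV}_j+\pi_j+\tfrac13\widehat\Delta_{jk}\big)\le\mathrm{CV}_k+\pi_k+\tfrac13\widehat T .
$$
Since $R$ is quadratic, $R(\widetilde\beta)=\sum_j\widehat\theta_jR_j-T/2$. Averaging (11) over $j$ with weights $\widehat\theta_j$ therefore gives
$$
R(\widetilde\beta)-R_k\le2\pi_k+\tfrac13\widehat T-\tfrac12T\le2\pi_k .
$$
This is (6). Taking $k=k_0$ gives (5). The events used do not involve $k_0$, so it may depend on the data. ∎

## Supplement C: Proofs of Theorem 3 and Corollary 1

We keep the conventions and events of Supplement B, and constants may now depend on $\gamma$. By (F1), the following event is likely.

* **(E4)** Every $b$ in the span of $\beta^0$ and at most $\bar s$ columns of $D$ satisfies $\|Xb\|^2\le2n\|b\|_\Sigma^2$.

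### C.1 A large active set forces a large distance

Chetverikov et al. (2021) used a degrees-of-freedom argument to bound the expected size of the Lasso's active set by its prediction error. We need a high-probability version that is uniform over centers and assumes only a bounded density.

**Lemma C.** *Suppose Assumptions 1 and 2 hold and $m\ge\gamma n$. On an intersection of likely events, every eligible $j$, every $t\ge1$, and every $t$-sparse $w$ with $\|y_V-X_Vw\|^2\le2m$ satisfy*
$$
s_j\le CL\big\{\|X_V(\widehat\beta_j-w)\|^2+t+L\big\}.
$$

*Proof.* The claim is trivial for an external fit. Let $b$ be a hierarchical fit or one of its $m$ refits. Let $A$ be its set of active columns, and let $U\subseteq V$ be the set of validation rows it uses.

*The Jacobian.* Given the covariates, the vector of fitted values is a proximal map of the responses used. It is thus a monotone, 1-Lipschitz gradient map. Its Jacobian $J$ exists almost surely, is symmetric, and satisfies $0\preceq J\preceq I$.

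Let $P_A$ project onto the span of the active columns, which has dimension $|A|$. Adding a small vector from this span to the responses shifts the fit by the same vector, because the residuals and active signs can be kept unchanged. Hence $JP_A=P_A$, and so $J\succeq P_A$.

*Change of variables.* Let $F_i$ be the conditional distribution function of $y_i$ given $x_i$. Put $\Gamma_i=\Phi^{-1}\circ F_i$ and $g_i=\Gamma_i(y_i)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The $g_i$ are independent standard normal variables, independent of $X$. Assumption 2 gives $\Gamma_i'(y_i)\le\kappa/\phi(g_i)$.

Condition on $X$ and the responses outside $V$. Fix $\nu\in\mathbb R^U$ and put $f(y_U)=X_Ub-\nu$, which is monotone in $y_U$. The map
$$
y_U\mapsto(\Gamma_i(y_i))_{i\in U}+\kappa f(y_U)
$$
is locally Lipschitz where all $0<F_i(y_i)<1$. On the set where all $\Gamma_i'(y_i)>0$, which has probability one, it is strictly monotone and hence injective. By the area formula, the standard Gaussian density at the image, times the Jacobian determinant, integrates to at most one over this set. Since $y_U$ has density $\prod_{i\in U}\phi(g_i)\Gamma_i'(y_i)$, this says
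$$
\mathbb E\Big[\exp\Big(-\kappa g_U^{\mathrm T}f-\frac{\kappa^2}{2}\|f\|^2\Big)\det\big\{I+\kappa\operatorname{diag}(\Gamma_i')^{-1}J_{UU}\big\}\Big]\le1. \tag{12}
$$

Let $G=\{i\in U:|g_i|\le1\}$. On $G$ we have $\kappa/\Gamma_i'\ge\phi(1)$. The determinant in (12) is increasing in each diagonal weight $\kappa/\Gamma_i'$, so its logarithm is at least
$$
\log\det\{I+\phi(1)J_{GG}\}\ge c\operatorname{tr}J_{GG}\ge c\operatorname{tr}(P_A)_{GG}.
$$

The set $\{i\in V:|g_i|\le1\}$ is independent of $X$, and it is likely to have at least $m/2$ elements. Apply (F1) on this set, and use (E1) for a possibly deleted row. It is then likely that $\|X_Gu\|^2\ge m\|u\|_\Sigma^2/4$ for all $\bar s$-sparse $u$ and all choices of $U$. Combine this with (E4) and sum over an orthonormal basis of the range of $P_A$. This gives
$$
\operatorname{tr}(P_A)_{GG}\ge\gamma|A|/8\qquad\text{whenever }|A|\le\bar s .
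$$

*Uniformity in the center.* If some member is eligible, then $R(\beta^0)\le4/3$, and (E2) gives $\|y_V-X_V\beta^0\|^2\le2m$. So $X_Uw$ lies within $3\sqrt m$ of $X_U\beta^0$.

For each set of $t$ atoms, intersect this ball with the image of their span under $X_U$, and take a 1-net of size at most $(1+6\sqrt m)^t$. These nets do not depend on $y_V$. Apply Markov's inequality to (12), with a union bound over fits, $t$, atom sets and net points. On a likely event, all of them satisfy
$$
c|A|\le\kappa g_U^{\mathrm T}f+\kappa^2\|f\|^2/2+CtL\qquad\text{whenever }|A|\le\bar s .
$$
The vector $f$ lies in the image under $X_U$ of the span of $|A|+t$ atoms. A chi-square tail bound and a union bound over such spans show that, on a likely event, $g_U^{\mathrm T}f\le C\sqrt{(|A|+t)L}\,\|f\|$. It follows that
$$
|A|\le CL(\|f\|^2+t).
$$

Choose $\nu$ within distance one of $X_Uw$. By (8) and (E2), $\|X_V(b-\widehat\beta_j)\|\le C\sqrt L$. Hence $\|f\|\le\|X_V(\widehat\beta_j-w)\|+C\sqrt L$. Maximizing over the $m+1$ fits proves the lemma. ∎

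### C.2 Proof of Theorem 3

**(a)** Apply Lemma C with $j=k_0$, $w=\widehat\beta_k$ and $t=s_k$. This gives
$$
e_{k_0}\le CL^{7/2}\sqrt{\widehat\Delta_{kk_0}/m}+\frac{C(L^{7/2}\sqrt{s_k}+L^4)}{m}
\le\frac14\widehat\Delta_{kk_0}+\frac{C(L^7+L^{7/2}\sqrt{s_k})}{m}.
$$
The bound on $\pi_k$ follows from (3).

Now apply Lemma C with $j=k$, $w=\beta^0$ and $t=1$. With (E2), this gives $s_k\le CL\{m\mathcal E(\widehat\beta_k)+L\}$. By (6),
$$
\mathcal E(\widetilde\beta)\le\mathcal E(\widehat\beta_k)+CL^4\sqrt{\mathcal E(\widehat\beta_k)/n}+CL^7/n .
$$
Taking square roots gives the second bound.

**(b)** Put $\xi_i=y_i-x_i^{\mathrm T}\beta^0$. Then $\mathbb E\xi_ix_i=0$ and $\mathbb E\xi_i^2=R(\beta^0)$. By (F2), it is likely that
$$
\Big\|\sum_i\xi_ix_i\Big\|_\infty\le C\sqrt{R(\beta^0)\|\Sigma\|_{\mathrm{op}}\,nL}
$$
on the full sample and on each of the $m$ deleted samples. When the baseline is eligible, $R(\beta^0)\le4/3$, so the right side is at most $\lambda/2$ for large $C_2$.

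Let $b$ be the baseline or one of its refits, with active set $A$ and design $X'$. As in Bickel et al. (2009), the optimality conditions give the first inequality below, and (E4) gives the second:
$$
\frac\lambda2\sqrt{|A|}\le\|X_A'^{\mathrm T}X'(b-\beta^0)\|\le2n\sqrt{\|\Sigma\|_{\mathrm{op}}}\;\|b-\beta^0\|_\Sigma .
$$
Using (8) and $s_{k_0}L\le m$, we obtain $\sqrt{s_{k_0}}\le C\sqrt{n\mathcal E(\widehat\beta_{k_0})/L}+C$. Also
$$
\sqrt{\mathcal E(\widehat\beta_{k_0})}\le\sqrt{\mathcal E(\widehat\beta_k)}+\sqrt{4\widehat\Delta_{kk_0}/3}.
$$
Therefore
$$
e_{k_0}\le\tfrac14\widehat\Delta_{kk_0}+CL^{5/2}\sqrt{\mathcal E(\widehat\beta_k)/n}+CL^5/n,
$$
and (3) completes the proof. ∎

### C.3 Proof of Corollary 1

Let $\eta^*$ attain $\rho$, and put $\xi=y-x^{\mathrm T}W\eta^*$. Then $\mathbb E\xi^2=R(\beta^0)+\rho\le1/2$ and $\mathbb E\,\xi W^{\mathrm T}x=0$. Apply (F1) to the span of $\xi$ and the coordinates of $W^{\mathrm T}x$. On a likely event, the relative error is at most $\epsilon=C\sqrt{(K+L)/n}\le1/4$.

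The least squares member $k$ then has training error at most $5/8$. Since $s_k\le K+1$, it is eligible. For $d=\widehat\beta_k-W\eta^*$, the normal equations and polarization give
$$
\tfrac34\|d\|_\Sigma^2\le\frac1n\sum_i(x_i^{\mathrm T}d)^2=\frac1n\sum_i\xi_i\,x_i^{\mathrm T}d\le\epsilon\|d\|_\Sigma .
$$
Hence $\mathcal E(\widehat\beta_k)=\rho+\|d\|_\Sigma^2\le\rho+C(K+L)/n$. Theorem 3(a) gives $2\pi_k\le C(K+L^7)/n$. Theorem 3(b) gives $2\pi_k\le\mathcal E(\widehat\beta_k)+C(K+L^7)/n$. Both claims now follow from (5) and (6). ∎

## Supplement D: Proof of Theorem 4

Only the first $q$ covariates matter, so take $p=q$. The alternative is a sparse normal mixture of the kind studied by Ingster (1997) and Donoho and Jin (2004). It is tuned to be hard to distinguish from zero while the Lasso still gains from it. Limits below are as $q\to\infty$, uniformly over the permitted $n$ and $\delta$.

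**Step 1: the prior.** Put $B=7000$, $C_B=6e^4B^2$ and $\zeta=\log(1/\delta)/(10C_B)$. For a large enough constant $C$ in the theorem, $1\le\zeta\le\sqrt q$. Choose $t\ge2$ so that
$$
s:=\frac{q\phi(t)}{t}=\frac{\zeta t^4}{\log t}.
$$
Then $t^2\asymp\log q$. Define
$$
a=\frac t2\Big(1+\frac1{\log t}\Big),\qquad \omega(u)=\frac B{t^2}e^{a(u-t)},\qquad \omega_0=\int\omega(u)\phi(u)\,du .
$$
Under the prior, the coordinates of $\mu=\sqrt n\beta^0$ are independent, and each equals $a$ rather than $0$ with odds $\omega_0$. Since $\omega(u)=\omega_0e^{au-a^2/2}$, the posterior odds after observing $u\sim N(\mu_j,1)$ are $\omega(u)$.

Let $u^*=t+a^{-1}\log(t^2/B)$, so that $\omega(u^*)=1$. For large $t$, we have $2a-u^*\ge t/(2\log t)$ and $u^*-a\ge t/4$. Since $2-2/\log t\le t/a\le2$,
$$
\phi(u^*)\le\phi(t)(B/t^2)^{t/a}\le e^4B^2\phi(t)/t^4 .
$$
Using $\phi(u)\le\phi(u^*)e^{-u^*(u-u^*)}$ on both sides of $u^*$,
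$$
q\int\min(\omega,\omega^2)\,\phi\le q\phi(u^*)\Big(\frac1{2a-u^*}+\frac1{u^*-a}\Big)\le C_B\zeta . \tag{13}
$$

**Step 2: two joint laws.** Under $\mathbb P$, draw $\mu$ from the prior and then the data from the model.

Under $\mathbb Q$, draw the data with $\beta^0=0$. Writing $Y$ for the response vector, $Z=X^{\mathrm T}Y/\|Y\|$ is then $N(0,I_q)$. Given the data, set $\mu_j=a$ with probability $\varrho_j=\omega(Z_j)/\{1+\omega(Z_j)\}$ and $\mu_j=0$ otherwise, independently over $j$.

With $\widehat\Sigma=X^{\mathrm T}X/n$ and $\widetilde Z=X^{\mathrm T}Y/\sqrt n$,
$$
\log\frac{d\mathbb Q}{d\mathbb P}=\sum_j\log\frac{1+\omega_0}{1+\omega(Z_j)}+\mu^{\mathrm T}(Z-\widetilde Z)+\frac12\mu^{\mathrm T}(\widehat\Sigma-I)\mu .
$$
We have $\log(1+\omega_0)\le\omega_0$ and $\omega-\log(1+\omega)\le\min(\omega,\omega^2)$. So (13) bounds the $\mathbb Q$-mean of the sum by $C_B\zeta$.

Next, $\|\mu\|\le t\sqrt q$, while $\|Z-\widetilde Z\|$ and $\|\widehat\Sigma-I\|_{\mathrm{op}}$ have $\mathbb Q$-means $O(\sqrt{q/n})$. As $n\ge q^4$, the other two terms have means $o(1)$. Hence
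$$
\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le C_B\zeta+1=0.1\log(1/\delta)+1. \tag{14}
$$

**Step 3: the Lasso gains under $\mathbb Q$.** Take the Lasso with $\lambda=t\sqrt n$. Put $\widehat\mu=\sqrt n\widehat\beta$ and $f=\mathrm{soft}_t(Z)$, where $\mathrm{soft}_t$ is soft thresholding at $t$. The optimality conditions read
$$
\widehat\mu=\mathrm{soft}_t\{\widetilde Z+(I-\widehat\Sigma)\widehat\mu\}.
$$
Soft thresholding is a contraction, so $\|\widehat\mu-f\|=O_{\mathbb Q}(q/\sqrt n)=O_{\mathbb Q}(1/q)$. Consequently $\|\widehat\mu-\mu\|^2=\|f-\mu\|^2+o_{\mathbb Q}(1)$.

Three estimates control $\|f-\mu\|^2$.

* Since $\mathbb E\|f\|^2\le4q\phi(t)/t^3=4s/t^2$, we have $\|f\|^2\le80s/t^2$ with probability at least $0.95$.
* Let $N$ count the coordinates with $\mu_j=a$ and $Z_j\in[t+1/t,\,t+2/t]$. It is binomial, with mean at least $e^{-3}Bs/(2t^2)\to\infty$. Hence $N\ge84s/t^2$ with probability tending to one. Each counted coordinate contributes at least $2a/t\ge1$ to $2f^{\mathrm T}\mu$.
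* A negative contribution to $f^{\mathrm T}\mu$ requires $\mu_j=a$ and $Z_j<-t$. The expected number of such coordinates is at most $s\,\omega(-t)\le se^{-t^2}=2\pi s^3t^2/q^2\to0$.

Since $s/t^2\to\infty$, these estimates show that, with $\mathbb Q$-probability at least $0.9$,
$$
\|\widehat\mu-\mu\|^2\le\|\mu\|^2-3s/t^2 . \tag{15}
$$

**Step 4: an estimator near zero cannot match this gain.** Put $\bar\mu=\sqrt n\bar\beta$ and
$$
\Lambda=\frac{\zeta t^2}{100C_B\log^2t}.
$$
Suppose that $\|\bar\mu\|^2\le\Lambda$ with probability at least $1/2$ when $\beta^0=0$. By (13), $\mathbb E_{\mathbb Q}\|\varrho\|^2\le C_B\zeta$. Conditioning on the data and on the estimator's own randomness,
$$
\mathbb E_{\mathbb Q}\big[\,|\bar\mu^{\mathrm T}\mu|\,;\ \|\bar\mu\|^2\le\Lambda\big]\le t\sqrt\Lambda\;\mathbb E_{\mathbb Q}\|\varrho\|\le t\sqrt{\Lambda C_B\zeta}=\frac{s}{10t^2}.
$$
By Markov's inequality, $\|\bar\mu-\mu\|^2\ge\|\mu\|^2-2s/t^2$ with $\mathbb Q$-probability at least $0.4$. With (15), the event $H=\{\|\bar\mu-\mu\|>\|\widehat\mu-\mu\|\}$ thus has $\mathbb Q(H)\ge0.3$.

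Safety gives $\mathbb P(H)\le\delta$. The data-processing inequality and (14) now yield
$$
0.3\log(1/\delta)\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)+\log2\le0.1\log(1/\delta)+2,
$$
which is false when $\log(1/\delta)>10$.

So at $\beta^0=0$ we have $R(\bar\beta)-R(0)=\|\bar\mu\|^2/n>\Lambda/n$ with probability at least $1/2$. Finally, $\Lambda\asymp\log q\,\log(1/\delta)/(\log\log q)^2$. ∎

## References

Bastani, H. (2021). Predicting with proxies: Transfer learning in high dimension. *Management Science* 67.

Bellec, P. C. (2023). Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference* 12. arXiv:2008.11840.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49.

Belloni, A. and Chernozhukov, V. (2013). Least squares after model selection in high-dimensional sparse models. *Bernoulli* 19.

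Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* 37.

Bousquet, O., Klochkov, Y. and Zhivotovskiy, N. (2020). Sharper bounds for uniformly stable algorithms. *Conference on Learning Theory*.

Chetverikov, D., Liao, Z. and Chernozhukov, V. (2021). On cross-validated Lasso in high dimensions. *Annals of Statistics* 49.

Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Annals of Statistics* 40.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32.

Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.

Feldman, V. and Vondrák, J. (2019). High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *Conference on Learning Theory*.

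Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *Journal of the American Statistical Association* 86.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6.

Lai, D., Madrid Padilla, O. H. and Gu, T. (2026). Bayesian transfer learning for enhanced estimation and inference. *Journal of the American Statistical Association*. arXiv:2412.02986.

Lecué, G. and Rigollet, P. (2014). Optimal learning with Q-aggregation. *Annals of Statistics* 42.

Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B* 84.

Lin, Y. and Li, S. (2026). Context-constrained transfer learning for tabular foundation models via data distillation. arXiv:2607.04809.

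Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics* 49.

Pal, S. and Gu, T. (2026). Hierarchical projection for adaptive knowledge transfer. arXiv:2606.08691.

Steinke, T. and Zakynthinou, L. (2020). Reasoning about generalization via conditional mutual information. *Conference on Learning Theory*.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association* 118.

Trippe, B. L., Deshpande, S. K. and Broderick, T. (2023). Confidently comparing estimates with the c-value. *Journal of the American Statistical Association*. arXiv:2102.09705.

Üstünel, A. S. and Zakai, M. (2000). *Transformation of Measure on Wiener Space*. Springer.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

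Wang, R. and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Xu, H., Caramanis, C. and Mannor, S. (2012). Sparse algorithms are not stable: A no-free-lunch theorem. *IEEE Transactions on Pattern Analysis and Machine Intelligence* 34.
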